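\documentclass[12pt,preprint]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Dom}{\mathcal{U}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\Rid}{\mathcal{R}}
\newcommand{\jb}[1]{\langle #1\rangle}
\newcommand{\dee}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Frechet}{Fr\'{e}chet}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{frontmatter}

\title{Sharp Width Exponents for Shallow Networks: H\"ormander Symbols,
Solution Operators, and Depth Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
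A pseudodifferential operator can be emulated by fitting a neural network to
its symbol. We determine how wide a shallow network has to be for this purpose
when the error is measured in the H\"ormander semi-norms, over a bounded spatial
domain and the frequencies $|\xi|<\Omega$, in dimension $d\ge2$. For every symbol
in $\Sym^m_{1,0}$ that is not a polynomial in $\xi$, every semi-norm of order $k$
with $t=k-m>0$, and every sufficiently small fixed error, the minimal width grows
like $\Omega^{\min\{d-1,\max\{t,2t-1\}\}}$, up to one factor $\log\Omega$. Here
the weights are unrestricted and each neuron may have its own continuous
activation function; $\tanh$, softplus, and GELU attain the same exponent. In the
\Frechet{} metric, again with free activations, the order is exactly
$\Omega^{d-1}$, whereas two hidden layers need only $O(\log\Omega)$ neurons. The
lower bound $\Omega^{d-1}$ extends to all classes $\Sym^m_{\rho,\delta}$ with
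$\rho>0$. Hence, on the full frequency space, only symbols of differential
operators can be limits of shallow networks, which settles in the negative, for
such networks, a problem left open by Abdeljawad and Dittrich. We also find the
sharp exponents in $L^p$ operator norms, $1<p<\infty$, for multipliers of order
at most $-1$, and a parity dichotomy for classical multipliers of order zero.
\end{abstract}

\begin{keyword}
Neural Networks\sep Ridge Functions\sep Operator Learning\sep
Symbol Approximation\sep \Frechet{} Spaces\sep Depth Separation
\MSC[2020] 41A25\sep 41A30\sep 41A46\sep 42B15\sep 47G30\sep 68T07
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{sec:intro}

Operator learning replaces the solution operator of a partial differential
equation by a parametrized map between function spaces \cite{CC,Kov,Lu}. Much of
its appeal comes from the hope that the size of the model need not grow with the
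resolution. For linear problems, a natural testing ground is the class of
pseudodifferential operators
\[
 \operatorname{Op}[a]u(x)=(2\pi)^{-d}\int_{\R^d}e^{ix\cdot\xi}a(x,\xi)\hat u(\xi)\dee\xi ;
\]
see \cite{CSA} for the statistical side of learning them. Such an operator is
determined by a function of finitely many variables. Abdeljawad and Dittrich
\cite{AD} therefore proposed to approximate this function by a shallow network
and to measure the error in the topology of the symbol class.

\begin{definition}[H\"ormander Symbols {\cite{Hor}}]
Let $\Dom\subseteq\R^d$ be open, $m\in\R$, $0<\rho\le1$, $0\le\delta<1$, and
$\jb\xi=(1+|\xi|^2)^{1/2}$. For $k\in\mathbb Z_+$ and $0<\Omega\le\infty$ put
\[
 p_{k,\Omega}(a):=\max_{|\alpha|+|\beta|\le k}\ \sup_{x\in\Dom,\,|\xi|<\Omega}
 \jb\xi^{-m+\rho|\alpha|-\delta|\beta|}\,|\partial_x^\beta\partial_\xi^\alpha a(x,\xi)|.
\]
The class $\Sym^m_{\rho,\delta}(\Dom\times\R^d)$ consists of the smooth functions
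with $p_{k,\infty}(a)<\infty$ for all $k$.
\end{definition}

These semi-norms are combined in the \Frechet{} metric
\begin{equation}\label{eq:metric}
 d_\Omega(a-g):=\sum_{k\ge0}\frac1{2^k}\,\frac{p_{k,\Omega}(a-g)}{1+p_{k,\Omega}(a-g)},
\end{equation}
and $d_\infty$ induces the topology of the class. In \cite{AD}, sufficient widths
are derived for metrics of this type that are built from Sobolev norms. The
symbols there do not depend on $x$, and they either belong to an exponential
spectral Barron space on a bounded domain or are bandlimited. The extension to the
full H\"ormander class is left open. Smooth functions can always be approximated
on compact sets, so the issue is how the width depends on the bandwidth $\Omega$,
which plays the role of the resolution.

The available theory does not decide this. Upper bounds for Barron spaces
\cite{Bar,SX} and the sharp rates for ridge approximation of Sobolev balls
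\cite{Mai,Pet} concern a fixed domain, and the lower bound of \cite{Mai} concerns
the worst function of a class. It has long been known that one hidden layer
localizes poorly while two layers localize well \cite{CLM}. Nevertheless, every
continuous function that vanishes at infinity is a uniform limit of shallow
networks on $\R^d$; see \cite{vN}, where uniform closures for one and two hidden
layers are also compared. The depth separations in \cite{ES,SES,Ven} rely on a
growing dimension. Closest to our lower bound are the results of Oskolkov
\cite{Osk} and of Konovalov, Leviatan, and Maiorov \cite{KLM}: for radial
functions in the unweighted $L^2$-norm on a ball, about $n^{d-1}$ ridge functions
do no better than polynomials of degree $n$.

In this work we determine the growth of the width for each individual symbol,
with $d\ge2$ and a sufficiently small error fixed. In the first result, $\Dom$ is
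bounded and $a\in\Sym^m_{1,0}(\R^d\times\R^d)$ is any symbol that is not a
polynomial in $\xi$ over $\Dom$. If $t=k-m>0$, then the minimal width for the
semi-norm $p_{k,\Omega}$ is $\Omega^{\gamma(t)}$, up to one logarithmic factor,
where
\begin{equation}\label{eq:gamma}
 \gamma(t):=\begin{cases}
 t,&0<t\le1,\\ 2t-1,&1\le t\le d/2,\\ d-1,&t\ge d/2.
 \end{cases}
\end{equation}
This refers to networks with arbitrary weights and arbitrary continuous
activation functions. Standard smooth activations such as $\tanh$ attain the same
exponent. For the metric $d_\Omega$ and arbitrary activations the order is exactly
$\Omega^{d-1}$, and this lower bound holds in every class $\Sym^m_{\rho,\delta}$.
In particular, the extension asked for in \cite{AD} is impossible with shallow
networks in $(x,\xi)$ for every operator that is not differential, even if a loss
of order is allowed.

The obstruction is also visible in operator norms. To approximate
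$(1-\Delta)^{-1}:H^{-1}\to H^1$ on functions of bandwidth $\Omega$ with any fixed
error below that of the zero operator, the width must be
$\Omega^{\min\{3,d-1\}}$, up to a logarithm. For nonzero multipliers of order
$-t\le-1$, acting from $L^p$ to the Sobolev space $H^{t,p}$ with $1<p<\infty$, the
exponent is $\min\{t\max\{p,p'\}-1,\,d-1\}$.

In the second result we treat the uniform norm for multipliers of order zero that
have radial limits at infinity. The width stays bounded if the even part of the
limit is constant, as for the Riesz transforms. Otherwise, as for the Leray
projector, it has the exact order $\log\Omega$. In the third result we show that
two hidden layers with $O(\log\Omega)$ neurons and a standard smooth activation
approximate every symbol in $\Sym^m_{1,0}$ with respect to $d_\Omega$, for bounded
$\Dom$. One additional layer thus gives an exponential saving in every fixed
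dimension $d\ge2$.

The main tool is a compactly supported test function that annihilates all ridge
functions in $N$ given directions exactly and is close to a prescribed one. As in
the argument of Eldan and Shamir \cite{ES}, it uses that the Fourier transform of
a ridge function lives on a line. Their window is not compactly supported. Our
construction is what permits a bounded domain together with unbounded weights.

Note that our upper bounds require $(\rho,\delta)=(1,0)$, do not cover the ReLU or
the cosine as a fixed activation, and do not control the size of the weights. The
lower bounds have none of these restrictions. We do not track how constants depend
on $d$ and on the error, and we leave a logarithmic gap for $0<t\le d/2$.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:decay} contains the
main theorem and its consequences for \Frechet{} metrics and operator norms.
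Section~\ref{sec:zero} deals with order zero, and Section~\ref{sec:two} with two
hidden layers.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$ and $\hat f(y)=\int f(\xi)e^{-iy\cdot\xi}\dee\xi$. We write
$B_\Omega$ for the open ball of radius $\Omega$ and $\mathrm dw$ for the uniform
probability measure on the unit sphere $\Sph\subset\R^d$. The constants $c,C>0$
and those hidden in $\lesssim$ and $\asymp$ never depend on $\Omega$, on $N$, or on
the network. If $f$ is not $C^k$ on $\Dom\times B_\Omega$, we put
$p_{k,\Omega}(f)=\infty$ and read the quotient in \eqref{eq:metric} as $1$. Then,
for every $k$,
\begin{equation}\label{eq:compare}
 2^{-k}\frac{p_{k,\Omega}(f)}{1+p_{k,\Omega}(f)}\le d_\Omega(f)\le2p_{k,\Omega}(f)+2^{-k}.
\end{equation}

\subsection{Function Spaces}

For functions of $\xi$ alone we use the weighted norms
\[
 \|f\|_{t,\Omega}:=\sup_{|\xi|<\Omega}\jb\xi^t|f(\xi)|.
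\]
Let $\Sym^m$ be the class of multipliers, that is, of symbols in $\Sym^m_{1,0}$
that do not depend on $x$. For them,
$p_{k,\Omega}(a)=\max_{|\alpha|\le k}\|\partial^\alpha a\|_{|\alpha|-m,\Omega}$.

In any dimension, $\chi$ denotes a smooth radial function with $0\le\chi\le1$ that
equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. Put
$\zeta=\chi-\chi(2\,\cdot)$, $\chi_0=\chi$, and $\chi_j=\zeta(2^{-j}\cdot)$ for
$j\ge1$. With $J=\lceil\log_2\Omega\rceil$, every $a\in\Sym^m$ satisfies
\begin{equation}\label{eq:dyadic}
 a(\xi)=\sum_{j=0}^J2^{jm}a_j(2^{-j}\xi)\quad\text{on }B_\Omega,
 \qquad a_j:=2^{-jm}(\chi_ja)(2^j\,\cdot).
\end{equation}
The $a_j$ are supported in $|\xi|\le2$, and each of their derivatives is bounded
uniformly in $j$. General symbols reduce to multipliers as follows.

\begin{lemma}[Separation of Variables]\label{lem:sep}
Let $a\in\Sym^m_{1,0}(\R^d\times\R^d)$ and let $\Dom$ be bounded. For all $k$ and
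$\eps>0$ there are finitely many $b_\beta\in\Sym^m$ with
$p_{k,\infty}\big(a-\sum_\beta x^\beta b_\beta(\xi)\big)\le\eps$.
\end{lemma}
\begin{proof}
By the symbol estimates, $x\mapsto a(x,\cdot)$ is a smooth map into the normed
space $(\Sym^m,p_{k,\infty})$. Its Bernstein polynomials on a cube containing
$\Dom$ converge to it uniformly, together with the derivatives up to order $k$.
\end{proof}

\subsection{Multipliers and Paley-Wiener Spaces}

By Plancherel's theorem, $\|f\|_{t,\Omega}$ is the norm of
$\operatorname{Op}[f]:H^s\to H^{s+t}$ on the functions with spectrum in
$B_\Omega$, for continuous $f$ and any $s$. Let $\|f\|_{M_p}$ be the norm of
$\operatorname{Op}[f]$ on $L^p(\R^d)$, and let $p^*=\max\{p,p'\}$, where $p'$ is
the conjugate exponent. Then $\|f\|_{M_1}$ is the total variation of the
convolution kernel, and duality and the Riesz--Thorin theorem give
\begin{equation}\label{eq:RT}
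 \|f\|_{L^\infty}\le\|f\|_{M_p}=\|f\|_{M_{p'}}\le\|f\|_{L^\infty}^{2/p^*}\|f\|_{M_1}^{1-2/p^*}.
\end{equation}
Mikhlin's theorem states that $\|f\|_{M_p}<\infty$ for $f\in\Sym^0$ and
$1<p<\infty$; see \cite[Chapter IV]{Ste}.

We need one consequence of the Paley--Wiener--Schwartz theorem
\cite[Theorem 7.3.1]{Hor}. If $E$ is an even entire function on $\mathbb C$ with
$|E(z)|\le Ce^{2|\operatorname{Im}z|}$, then $y\mapsto E(|y|)$ is the Fourier
transform of a distribution supported in $\overline{B_2}$. Indeed,
$|\operatorname{Im}\sqrt{z\cdot z}|\le|\operatorname{Im}z|$ on $\mathbb C^d$.

\subsection{Approximation with Shallow Networks}

Let $z$ stand for $\xi$ or for $(x,\xi)$. The class of ridge sums of width $N$ is
\[
 \Rid_N:=\Big\{\sum_{i=1}^Nu_i(w_i\cdot z):\ |w_i|=1,\ u_i:\R\to\mathbb C\text{ continuous}\Big\}.
\]
We call the $u_i$ profiles. For every continuous $\sigma:\R\to\R$ this class
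contains the set $\Sigma_N(\sigma)$ of shallow networks
$\sum_{i\le N}c_i\sigma(v_i\cdot z+\tau_i)$ with complex $c_i$ and real
$v_i,\tau_i$.

\begin{definition}[Admissible Activation Functions]
A smooth function $\sigma:\R\to\R$ is admissible if, for some $q\in\mathbb Z_+$,
the derivative $\sigma^{(q)}$ is a Schwartz function with nonzero integral.
\end{definition}

Examples are the Gaussian ($q=0$), $\tanh$ and the logistic function ($q=1$), and
softplus, GELU, and SiLU ($q=2$). We also use the familiar device of
differentiating with respect to the weights \cite{Mha}. For smooth $v$ and smooth
real $Q$, the function
\begin{equation}\label{eq:diffq}
 z^\beta v^{(|\beta|+l)}(Q(z))
 =\partial_\tau^l\partial_\lambda^\beta\,v\big(Q(z)+\lambda\cdot z+\tau\big)\Big|_{\lambda=0,\,\tau=0}
\end{equation}
is a limit of difference quotients, with all derivatives and uniformly on compact
sets. Each quotient combines $(l+1)\prod_i(\beta_i+1)$ functions of the form
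$v(Q(z)+\lambda\cdot z+\tau)$.

\section{Approximation with Semi-Norms of Positive Decay}\label{sec:decay}

Let $N_k(a,\eps,\Omega)$ be the least $N$ such that $p_{k,\Omega}(a-g)\le\eps$ for
some $g\in\Rid_N$. Define $N_k^\sigma(a,\eps,\Omega)$ in the same way with
$\Sigma_N(\sigma)$. With $\gamma$ from \eqref{eq:gamma}, put
\[
 \Gamma_t(\Omega):=\Omega^{\gamma(t)}\quad\text{for }t\ne d/2,
 \qquad \Gamma_{d/2}(\Omega):=\Omega^{d-1}/\log\Omega .
\]

\begin{theorem}[Width of Shallow Networks]\label{thm:main}
Let $\Dom\subset\R^d$ be bounded and open, let $a\in\Sym^m_{1,0}(\R^d\times\R^d)$,
and assume that $a(x,\cdot)$ is not a polynomial for some $x\in\Dom$. Let
$k\in\mathbb Z_+$ with $t:=k-m>0$, and let
\[
 0<\eps<\max_{|\alpha|=k}\,\sup_{x\in\Dom}\|\partial^\alpha_\xi a(x,\cdot)\|_{t,\infty}.
\]
Then, for all sufficiently large $\Omega$,
\[
 \Gamma_t(\Omega)\lesssim N_k(a,\eps,\Omega)\lesssim
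 \min\{\Omega^{\gamma(t)}\log\Omega,\ \Omega^{d-1}\}.
\]
For every admissible $\sigma$ and every $\theta>0$, we also have
$\Gamma_t(\Omega)\lesssim N_k^\sigma(a,\eps,\Omega)\lesssim\Omega^{\gamma(t)+\theta}$.
\end{theorem}

The range of $\eps$ is nonempty because $a$ is not a polynomial in $\xi$. The
three exponents can be understood as follows. To form a bump at the origin one
averages $N$ slabs of unit thickness. At distance $\Omega$ a single slab still has
height $1/N$. About $N/\Omega$ slabs overlap there, which produces fluctuations of
size $(N\Omega)^{-1/2}$. Both quantities have to be below $\Omega^{-t}$, unless the
directions are $1/\Omega$-dense and the slabs cancel. The lower bound says that no
choice of profiles or weights does better.

\subsection{Lower Bound for the Width}

We start on the sphere. Sums of squares that vanish at given nodes are a classical
tool in lower bounds for quadrature; see \cite{HKNV} for a closely related bound.

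\begin{lemma}[Polynomials Vanishing in Given Directions]\label{lem:poly}
For $w_1,\dots,w_N\in\Sph$ and $n\ge1$ there is a homogeneous polynomial $F$ of
degree $2n$ with $F(w_i)=0$ for all $i$, $0\le F\le1$ on $\Sph$, and
\[
 \int_\Sph(1-F)\dee w\le N/D_n,\qquad D_n:=\tbinom{n+d-1}{d-1}.
\]
\end{lemma}
\begin{proof}
The real homogeneous polynomials of degree $n$ form a rotation invariant subspace
of $L^2(\Sph)$ of dimension $D_n$. For any orthonormal basis $(f_l)$, the sum
$\sum_lf_l^2$ is therefore constant on $\Sph$ and equal to $D_n$. Choose the basis
so that its first $D'\ge D_n-N$ elements span the subspace of polynomials that
vanish at all $w_i$, and put $F=D_n^{-1}\sum_{l\le D'}f_l^2$.
\end{proof}

Let $\mathscr S_0$ be the set of Schwartz functions $\varphi$ with
$\hat\varphi\in C_c^\infty(\R^d\setminus\{0\})$.

\begin{lemma}[Annihilating Test Functions]\label{lem:ann}
Let $\varphi\in\mathscr S_0$ and let $\Omega$ be large, depending only on
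$\varphi$. For all $N$ and $w_1,\dots,w_N\in\Sph$ there is a decomposition
$\varphi=\mu+\nu+e$ with the following properties.
\begin{enumerate}
\item[(1)] $\mu$ is smooth and supported in $|\xi|\le\Omega/2$, and
$\int u(w_i\cdot\xi)\,\partial^\alpha\mu(\xi)\dee\xi=0$ for all $i$, all $\alpha$,
and all continuous $u$.
\item[(2)] $\hat\nu(y)=\hat\varphi(y)P(y/|y|)$, where $P$ is smooth, $0\le P\le1$,
and $\int_\Sph P\dee w\lesssim N\Omega^{1-d}$.
\item[(3)] $\|e\|_{L^2}\lesssim\Omega^{-d}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $S(y)=(\sin|y|/|y|)^2$, and let $2\kappa>0$ be a lower bound for $1-S$ on the
support of $\hat\varphi$. Put $M=\lfloor\Omega/8\rfloor$ and
$n=\lfloor\kappa M\rfloor\asymp\Omega$. Take $F$ from Lemma~\ref{lem:poly} and
define
\[
 \Theta:=\sum_{l=n}^M\binom Ml(1-S)^lS^{M-l},\qquad
 H(y):=F\Big(\frac y{|y|}\Big)\Theta(y)=F(y)\frac{\Theta(y)}{|y|^{2n}}.
\]
The value $\Theta(y)$ is the probability of at least $n$ successes in $M$
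independent trials with success probability $1-S(y)$. Hence $0\le\Theta\le1$, and
Hoeffding's inequality gives $1-\Theta\le\exp(-2\kappa^2M)$ on the support of
$\hat\varphi$.

Every term of $\Theta$ contains the factor $(1-S)^n$. So $H$ is a linear
combination of products of the polynomial $F$ with $M$ factors, each equal to $S$,
$1-S$, or $(1-S)/|y|^2$. Each such factor is the Fourier transform of a
distribution supported in $\overline{B_2}$. Therefore $H$ is the Fourier transform
of a distribution supported in $|\xi|\le2M\le\Omega/4$.

Put $\varphi_1=\chi(8\,\cdot/\Omega)\varphi$ and $\hat\mu=\hat\varphi_1H$. Then
$\mu$ is smooth and supported in $|\xi|\le\Omega/2$. The Fourier transform of
$\partial^\alpha\mu$ vanishes on the line $\R w_i$. So the image of the measure
$\partial^\alpha\mu\dee\xi$ under $\xi\mapsto w_i\cdot\xi$ is zero, which proves
(1). Property (2) holds with $P=1-F$. Finally,
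\[
 \hat e(y)=F(y/|y|)\big[\hat\varphi\,(1-\Theta)+(\hat\varphi-\hat\varphi_1)\Theta\big](y),
\]
and the $L^2$-norms of both terms decay faster than any power of $\Omega$.
\end{proof}

\begin{proposition}[Ridge Sums with Decay]\label{prop:lower}
Let $t>0$, and let $b$ be continuous on $\R^d$ with
$0<\eps<\|b\|_{t,\infty}<\infty$. There are $c,\Omega_0>0$ such that the following
holds for $\Omega\ge\Omega_0$. If $g\in\Rid_N$ is $C^{|\alpha|}$ on $B_\Omega$ and
$\|b-\partial^\alpha g\|_{t,\Omega}\le\eps$, then $N\ge c\,\Gamma_t(\Omega)$.
\end{proposition}
\begin{proof}
The space $\mathscr S_0$ is dense in $L^1(\jb\xi^{-t}\mathrm d\xi)$. Indeed, a
function $h$ with $\jb\xi^th\in L^\infty$ that annihilates $\mathscr S_0$ has its
spectrum in $\{0\}$. It is thus a polynomial, and it is zero because $t>0$. Hence
we can fix $\varphi\in\mathscr S_0$ with
\begin{equation}\label{eq:phi}
 \int|\varphi|\jb\xi^{-t}\dee\xi\le1,\qquad\Big|\int b\varphi\dee\xi\Big|>\eps .
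\end{equation}
Put $f=\partial^\alpha g$. Then $\|f\|_{t,\Omega}\le2\|b\|_{t,\infty}$, and
$|\int_{B_\Omega}f\varphi|\ge|\int_{B_\Omega}b\varphi|-\eps\gtrsim1$ for large
$\Omega$. Apply Lemma~\ref{lem:ann} to the directions of $g$. Integration by parts
gives $\int f\mu=0$, and $|\int_{B_\Omega}fe|\lesssim\Omega^{-d/2}$. Thus
\begin{equation}\label{eq:key}
 1\lesssim\int_{B_\Omega}|\nu(\xi)|\jb\xi^{-t}\dee\xi .
\end{equation}

Let $t\ge1$. Since $P^2\le P$, we have $\|\nu\|_{L^2}^2\lesssim N\Omega^{1-d}$.
The Cauchy--Schwarz inequality turns \eqref{eq:key} into
\[
 1\lesssim N\Omega^{1-d}\int_{B_\Omega}\jb\xi^{-2t}\dee\xi\asymp N/\Gamma_t(\Omega).
\]

Let $t<1$. In polar coordinates, $\nu(\xi)=\int_\Sph P(w)K(w,w\cdot\xi)\dee w$,
where $K(w,\tau)$ is a constant multiple of
$\int_0^\infty\hat\varphi(rw)r^{d-1}e^{ir\tau}\dee r$. In particular,
$|K(w,\tau)|\lesssim\jb\tau^{-2}$. Writing $\xi=\tau w+\xi'$ with $\xi'\perp w$
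and using $t<d-1$, we find
\[
 \int_{B_\Omega}\jb{w\cdot\xi}^{-2}\jb\xi^{-t}\dee\xi
 \lesssim\int_{|\xi'|<\Omega}\jb{\xi'}^{-t}\dee\xi'\lesssim\Omega^{d-1-t}.
\]
Now \eqref{eq:key} gives $1\lesssim N\Omega^{-t}$.
\end{proof}

For the lower bounds in Theorem~\ref{thm:main}, choose $x_0\in\Dom$ and
$|\alpha|=k$ such that $b=\partial_\xi^\alpha a(x_0,\cdot)$ satisfies
$\|b\|_{t,\infty}>\eps$. A ridge sum in $(x,\xi)$ restricts at $x=x_0$ to a ridge
sum in $\xi$ of the same width, so Proposition~\ref{prop:lower} applies.

\subsection{Upper Bound for the Width}

We discretize the Fourier inversion formula in two ways: by sampling, as in
\cite{Bar}, and by a quadrature on the sphere, as in \cite{Pet}. Sampling gains a
factor $\Omega$ because the variance decays away from the origin.

\begin{lemma}[Approximation of a Single Scale]\label{lem:single}
Let $\mathscr B$ be a bounded subset of the Schwartz space on $\R^d$,
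$k\in\mathbb Z_+$, and $t>0$. There is $C_*$ such that for all $b\in\mathscr B$,
$R\ge1$, and $0<\eta\le1/2$ there is $g=\sum_{i\le N}\lambda_iu_i(w_i\cdot\xi)$
with
\[
 \max_{|\alpha|\le k}\|\partial^\alpha(b-g)\|_{t,R}\le\eta,\qquad
 N\le C_*\eta^{-C_*}\min\{R^{\gamma(t)}\log(2R),R^{d-1}\}.
\]
Here $\lambda_i\ge0$, $\sum_i\lambda_i=1$, $\|g\|_{M_1}\le C_*$, and
$|u_i^{(l)}(\tau)|\le C_l\jb\tau^{-l-1}$ for all $l$, with $C_l$ depending only on
$l$ and $\mathscr B$.
\end{lemma}
\begin{proof}
Constants in this proof are independent of $b$, $R$, and $\eta$, and it suffices to
reach the error $C\eta$. Fourier inversion gives
\begin{equation}\label{eq:radon}
 b(\xi)=\int_\Sph u_w(w\cdot\xi)\dee w,\qquad
 u_w(\tau)=c_d\int_\R\hat b(rw)|r|^{d-1}e^{ir\tau}\dee r .
\end{equation}
Since $d\ge2$, the function $r^l|r|^{d-1}\hat b(rw)$ and its first $l+1$ weak
derivatives in $r$ are bounded in $L^1$. Hence
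$|u_w^{(l)}(\tau)|\le C_l\jb\tau^{-l-1}$, and $u_w(w\cdot\xi)$ is bounded in
$M_1$. Both constructions below are convex combinations of such functions.

\emph{Sampling.} Let $w_1,\dots,w_N$ be independent and uniform on $\Sph$, and put
$g=N^{-1}\sum_iu_{w_i}(w_i\cdot\xi)$. For fixed $\xi\in B_R$ and $|\alpha|\le k$,
the value $\partial^\alpha g(\xi)$ is an average of bounded independent variables.
They have mean $\partial^\alpha b(\xi)$ and variance at most
$C\int_\Sph\jb{w\cdot\xi}^{-2}\dee w\lesssim\jb\xi^{-1}$. Let
$\gamma_0=\max\{t,2t-1\}$. By Bernstein's inequality, the probability that
$|\partial^\alpha(b-g)(\xi)|>\eta\jb\xi^{-t}$ is at most
\[
 4\exp\big(-cN\min\{\eta^2\jb\xi^{1-2t},\eta\jb\xi^{-t}\}\big)
 \le4\exp\big(-c'N\eta^2R^{-\gamma_0}\big).
\]
The gradient of $\partial^\alpha(b-g)$ is bounded by a constant. So it is enough to
control the error on a net in $B_R$ of mesh $\eta R^{-t}$, which has at most
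$(CR^{1+t}/\eta)^d$ points. The union bound succeeds for some
$N\lesssim\eta^{-3}R^{\gamma_0}\log(2R)$.

\emph{Quadrature.} Let $L=1/\eta$ and replace $\hat b$ by $\hat b\,\chi(\cdot/L)$.
This changes each $\partial^\alpha b$, $|\alpha|\le k$, by at most $C\eta$ in
$\|\cdot\|_{t,\infty}$, and the new functions still form a bounded set of Schwartz
functions. Let $n=\lceil12L^2R\rceil$. The polynomials of degree at most $2n$
restrict to a space of dimension $O(n^{d-1})$ on $\Sph$. By Carath\'eodory's
theorem there are $N\lesssim n^{d-1}$ nodes $w_i$ and convex weights $\lambda_i$
that integrate these polynomials exactly. Put
$g=\sum_i\lambda_iu_{w_i}(w_i\cdot\xi)$.

Fix $\xi\in B_R$, $|r|\le2L$, $|\alpha|\le k$, and an integer $M\ge k+d+t+1$. The
Taylor polynomial of degree $n$ of $w\mapsto e^{irw\cdot\xi}$ has error at most
$(2LR)^{n+1}/(n+1)!\le2^{-n}$ on $\Sph$. By Jackson's theorem on $[-1,1]^d$, the
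function $w\mapsto w^\alpha\hat b(rw)$ is within $C(L/n)^M$ of a polynomial of
degree $n$. The quadrature error for the product of the two functions is therefore
at most $C(LR)^{-M}$. Integration against $|r|^{|\alpha|+d-1}\mathrm dr$ gives
\[
 |\partial^\alpha(b-g)(\xi)|\lesssim L^{k+d}(LR)^{-M}\le\eta R^{-t}.
\]
Taking the narrower of the two ridge sums proves the lemma.
\end{proof}

We call a family of smooth profiles, depending on $\Omega\ge2$, \emph{tame} if
there are constants $A_0$ and $C_l$ with
\begin{equation}\label{eq:tame}
 |u^{(l)}(\tau)|\le C_l\Omega^{A_0}\jb\tau^{-l}\qquad\text{for }|\tau|\le4\Omega,\ l\in\mathbb Z_+ .
\end{equation}
The antiderivatives $\int_0^\tau u$ of a tame family are again tame.

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:main}]
First let $a\in\Sym^m$ be any multiplier. Apply Lemma~\ref{lem:single} to the
pieces $a_j$ in \eqref{eq:dyadic} with
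\[
 R_j=2^{J-j},\qquad\eta_j=\eta\,2^{-j\gamma(t)/(2C_*)},
\]
where $\eta$ is small and independent of $\Omega$. Call the results $g_j$, and put
$g=\sum_{j\le J}2^{jm}g_j(2^{-j}\cdot)$. The width of $g$ is at most
\begin{multline*}
 C_*\eta^{-C_*}\sum_{j\le J}2^{j\gamma(t)/2}\min\{R_j^{\gamma(t)}\log(2R_j),R_j^{d-1}\}\\
 \lesssim\min\{\Omega^{\gamma(t)}\log\Omega,\Omega^{d-1}\}.
\end{multline*}
If $m\le|\alpha|\le k$, then $0\le|\alpha|-m\le t$. Since
$2^j\jb{2^{-j}\xi}\ge\jb\xi$, we obtain on $B_\Omega$
\begin{equation}\label{eq:err}
 |\partial^\alpha(a-g)(\xi)|\le\sum_j\eta_j2^{j(m-|\alpha|)}\jb{2^{-j}\xi}^{-t}
 \le C\eta\jb\xi^{m-|\alpha|},
\end{equation}
with $C$ independent of $\eta$. For $m\le0$ this covers all $|\alpha|\le k$. For
$m>0$ we add to $g$ the Taylor polynomial of $a-g$ at $0$ of degree
$\lceil m\rceil-1$. It is a sum of a bounded number of ridge monomials with
coefficients $O(\Omega^m)$. We have $\lceil m\rceil\le k$ and
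$m-\lceil m\rceil>-1$, so integration along rays from $0$ extends \eqref{eq:err} to
$|\alpha|<m$. In both cases $p_{k,\Omega}(a-g)\le C\eta$, and all profiles of $g$,
including their coefficients, are tame.

For a general symbol we use Lemma~\ref{lem:sep} and approximate each $b_\beta$ in
this way. The result is a sum of terms $x^\beta u(w\cdot\xi)$ with bounded
$|\beta|$. Let $v$ be a tame antiderivative of $u$ of order $|\beta|$. By
\eqref{eq:diffq}, the term $x^\beta v^{(|\beta|)}(w\cdot\xi)$ is a limit of ridge
sums of bounded width on $\Dom\times B_\Omega$. This proves the bound for $N_k$.

For $N_k^\sigma$, we first replace each $v$ by a univariate $\sigma$-network. By
Lemma~\ref{lem:act} in the appendix, $O(\Omega^{\theta/2})$ neurons give the error
$\Omega^{-A}$ in $C^{k+|\beta|}([-\Omega,\Omega])$, for any fixed $A$. For large $A$
this changes the approximant by $o(1)$ in $p_{k,\Omega}$. The difference quotients
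in \eqref{eq:diffq} are now $\sigma$-networks, and their total width is
$O(\Omega^{\gamma(t)+\theta})$.
\end{proof}

\subsection{\Frechet{}-Approximation of H\"ormander Symbols}

\begin{corollary}[Width in the \Frechet{} Metric]\label{cor:frechet}
Let $a\in\Sym^m_{\rho,\delta}(\Dom\times\R^d)$ with $0<\rho\le1$ and
$0\le\delta<1$, and assume that $a(x_0,\cdot)$ is not a polynomial for some
$x_0\in\Dom$. There is $\eps_0>0$ with the following properties.
\begin{enumerate}
\item[(1)] For large $\Omega$, every $g\in\Rid_N$ with $d_\Omega(a-g)\le\eps_0$ has
$N\gtrsim\Omega^{d-1}$.
\item[(2)] $d_\infty(a-g)>\eps_0$ for all $N$ and all $g\in\Rid_N$.
\item[(3)] Let $(\rho,\delta)=(1,0)$, let $\Dom$ be bounded, and let $a$ extend to
a symbol in $\Sym^m_{1,0}(\R^d\times\R^d)$. For $0<\eps\le\eps_0$ and large
$\Omega$, the least $N$ such that $d_\Omega(a-g)\le\eps$ for some $g\in\Rid_N$
satisfies $N\asymp\Omega^{d-1}$.
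\end{enumerate}
\end{corollary}
\begin{proof}
Choose $k$ with $t=\rho k-m>d/2$, and $|\alpha|=k$ such that
$b=\partial_\xi^\alpha a(x_0,\cdot)$ is not identically zero. By
\eqref{eq:compare} there is $\eps_0$ such that $d_\Omega(a-g)\le\eps_0$ implies
$p_{k,\Omega}(a-g)\le\|b\|_{t,\infty}/2$. Proposition~\ref{prop:lower} gives (1).
Since $d_\Omega\le d_\infty$, letting $\Omega\to\infty$ gives (2). The upper bound
in (3) follows from \eqref{eq:compare} and Theorem~\ref{thm:main} with a large $k$.
\end{proof}

A symbol of order $m$ also has every larger order. The corollary thus remains true
if the error is measured in $\Sym^{m'}_{\rho,\delta}$ for any $m'>m$.

\subsection{Approximation of Solution Operators}

For multipliers and $k=0$, Theorem~\ref{thm:main} is a statement about operator
norms. The choice $a(\xi)=\jb\xi^{-2}$ gives the following.

\begin{corollary}[The Resolvent of the Laplacian]
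Fix $0<\eps<1$. Let $N$ be the least width of a ridge sum $g$ in $\xi$ such that
$\operatorname{Op}[g]-(1-\Delta)^{-1}$ has norm at most $\eps$ from $H^{-1}$ to
$H^1$ on the functions with spectrum in $B_\Omega$. For large $\Omega$,
\[
 \begin{aligned}
 &N\asymp\Omega^{d-1}&&\text{if }d=2,3,\\
 &\Omega^3/\log\Omega\lesssim N\lesssim\Omega^3&&\text{if }d=4,\\
 &\Omega^3\lesssim N\lesssim\Omega^3\log\Omega&&\text{if }d\ge5.
 \end{aligned}
\]
\end{corollary}

After multiplication by a constant, the lower bounds apply to every ridge sum with
$c\le\jb\xi^2g(\xi)\le C$ on $B_\Omega$. They therefore already hold for
preconditioners whose quality is independent of the resolution. In $L^p$ the
exponent changes.

\begin{theorem}[Width in $L^p$ Operator Norms]\label{thm:Lp}
Let $1<p<\infty$, $t\ge2/p^*$, $a\in\Sym^{-t}$, and $0<\eps<\|a\|_{t,\infty}$. The
least $N$ for which some $g\in\Rid_N$ satisfies
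\begin{equation}\label{eq:Lp}
 \big\|\jb\xi^t\chi(2\xi/\Omega)(a-g)\big\|_{M_p}\le\eps
\end{equation}
is $\Omega^{\min\{p^*t-1,\,d-1\}+o(1)}$ as $\Omega\to\infty$. The same holds for
$\Sigma_N(\sigma)$ with admissible $\sigma$.
\end{theorem}
\begin{proof}
By \eqref{eq:RT} we may assume $p=p^*\ge2$.

\emph{Lower bound.} Let $g$ satisfy \eqref{eq:Lp} and put
$f=\chi(2\,\cdot/\Omega)g$. Mikhlin's theorem gives $\|\jb\xi^tf\|_{M_p}\lesssim1$.
By \eqref{eq:RT}, $f$ is uniformly bounded and $\|a-f\|_{t,\Omega/2}\le\eps$. Choose
$\varphi$ as in \eqref{eq:phi} with $b=a$, so that $|\int f\varphi|\gtrsim1$ for
large $\Omega$. Apply Lemma~\ref{lem:ann}. As $f=g$ on the support of $\mu$, we get
\[
 1\lesssim\Big|\int f\nu\Big|\lesssim\|\hat f\|_{L^{p'}}\|\hat\nu\|_{L^p}
 \lesssim\|\hat f\|_{L^{p'}}(N\Omega^{1-d})^{1/p}.
\]
Write $f=\jb\xi^tf\cdot\sum_{j\le J}\jb\xi^{-t}\chi_j$. By scaling, the Fourier
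transform of $\jb\xi^{-t}\chi_j$ has $L^{p'}$-norm $O(2^{j(d/p-t)})$. Hence
$\|\hat f\|_{L^{p'}}\lesssim\max\{1,\Omega^{d/p-t}\}\log\Omega$, and
$N\gtrsim\Omega^{\min\{pt-1,d-1\}}(\log\Omega)^{-p}$.

\emph{Upper bound.} Apply Lemma~\ref{lem:single} to the $a_j$ in \eqref{eq:dyadic}
with $k=0$, $R=2^{J-j+1}$, and $pt/2\ge1$ in place of $t$. Put
$g=\sum_{j\le J}2^{-jt}g_j(2^{-j}\cdot)$. On $B_\Omega$,
\[
 a-g=\sum_{i+j\le J}2^{-jt}h_{ij}(2^{-j}\cdot),\qquad h_{ij}:=\chi_i\,(a_j-g_j).
\]
We have $\|h_{ij}\|_{L^\infty}\le C\eta2^{-ipt/2}$ and $\|h_{ij}\|_{M_1}\le C$. Thus
$\|h_{ij}\|_{M_p}\le C\eta^{2/p}2^{-it}$ by \eqref{eq:RT}, and this norm is
invariant under dilations. On the support of $h_{ij}(2^{-j}\cdot)$, the weight
$\jb\xi^t$ equals $\sum_{l\le i+j+1}\jb\xi^t\chi_l$, whose $M_1$-norm is
$O(2^{(i+j)t})$. So the left side of \eqref{eq:Lp} is at most $CJ^2\eta^{2/p}$. We
may take $\eta\asymp J^{-p}$, and the width is then
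$\Omega^{\gamma(pt/2)+o(1)}$, as claimed.

The profiles are tame. Replacing them by $\sigma$-networks according to
Lemma~\ref{lem:act} changes $g$ by an arbitrarily large negative power of $\Omega$
in $C^{d+1}(B_\Omega)$. This changes the multiplier in \eqref{eq:Lp} by $o(1)$ in
$M_1$.
\end{proof}

\section{Approximation with Semi-Norms without Decay}\label{sec:zero}

We turn to $k=m=0$, that is, to the operator norm on $L^2$.

\begin{theorem}[Parity Dichotomy]\label{thm:zero}
Let $a$ be continuous on $\R^d$, and assume that $a(rw)\to a_\infty(w)$ uniformly
in $w\in\Sph$ as $r\to\infty$. Let $N(\eps,\Omega)$ be the least $N$ with
$\|a-g\|_{0,\Omega}\le\eps$ for some $g\in\Rid_N$.
\begin{enumerate}
\item[(1)] If $a_\infty(w)+a_\infty(-w)$ is constant, then $N(\eps,\infty)<\infty$
for all $\eps>0$.
\item[(2)] Otherwise there is $\eps_0>0$ such that
$N(\eps,\Omega)\asymp\log\Omega$ for $0<\eps\le\eps_0$ and large $\Omega$.
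\end{enumerate}
\end{theorem}

After a cutoff near the origin, the Riesz multipliers $-i\xi_l/|\xi|$ fall under
(1), and the entries of the Leray symbol $I-\xi\xi^\top/|\xi|^2$ fall under (2).
Part (1) is a discrete form of the method of rotations \cite{CZ}, and for
$a_\infty=0$ it is known \cite{vN}. The main point is the lower bound in (2). We
test on $L\asymp\log\Omega$ scales at once. For an even test function, removing a
direction from all scales costs only a constant, because the corrections
telescope.

\begin{proof}[Proof of the lower bound]
We restrict to a plane through the origin on which the even part of $a_\infty$ is
not constant, and so assume $d=2$. Extend $a_\infty$ homogeneously of degree zero.

\emph{Step 1: one scale.} Let $T$ be the Fourier transform of the even part of
$a_\infty$. It is not supported at the origin, since a bounded polynomial is
constant. After a rotation, there is thus an even test function $\psi$ with
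compact support in $\{|y_2|<|y_1|\}$ and $\langle T,\psi\rangle\ne0$. The pairing
with $T$ is invariant under dilations of the test function, and
$\int_0^\infty\zeta(s)\dee s/s=\log2$. Hence
\[
 \log2\,\langle T,\psi\rangle
 =\int_0^\infty\langle T,\psi(y)\zeta(sy_1)\rangle\frac{\mathrm ds}s
 =\Big\langle T,\ \zeta(y_1)\int_0^\infty\psi(y/s)\frac{\mathrm ds}s\Big\rangle .
\]
The last integral depends only on $y_2/y_1$. After normalizing, we obtain an even
Schwartz function $\Phi$ and $\omega\in C_c^\infty((-1,1))$ with
\[
 \hat\Phi(y)=\omega(y_2/y_1)\zeta(y_1),\qquad\int a_\infty\Phi\dee\xi=1.
\]

\emph{Step 2: removing the directions.} Let $L=\lfloor\log_{128}\Omega\rfloor$, and
let $g\in\Rid_N$ satisfy $\|a-g\|_{0,\Omega}\le\eps$. We may assume $N\le L$. Let
$\Lambda$ be the set of those slopes of its directions $w_1,\dots,w_N$ that lie in
$[-1,1]$. Choose $\Lambda_1\subseteq\dots\subseteq\Lambda_L$ such that $\Lambda_i$
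is a maximal $2^{-i}$-separated subset of $\Lambda$. With
$\psi_\vartheta(y)=\chi((y_2-\vartheta y_1)/2)$, define
\[
 \hat\mu_0(y)=\sum_{i=1}^L\hat\Phi(2^{-i}y),\qquad
 \hat\mu_1(y)=\sum_{i=1}^L\hat\Phi(2^{-i}y)\prod_{\vartheta\in\Lambda_i}(1-\psi_\vartheta(y)).
\]
On the support of the $i$-th term we have $2^{i-1}\le|y_1|\le2^{i+1}$, and each
slope in $\Lambda$ is within $2^{-i}$ of $\Lambda_i$. So $\hat\mu_1$ vanishes on all
lines $\R w_j$. We claim that
\begin{equation}\label{eq:cost}
 \|\mu_1-\mu_0\|_{L^1}\lesssim N .
\end{equation}
Expand the products. Then $\hat\mu_1-\hat\mu_0$ is a signed sum of the terms
$\hat\Phi(2^{-i}y)\prod_{\vartheta\in E}\psi_\vartheta(y)$ with
$\emptyset\ne E\subseteq\Lambda_i$. Such a term vanishes unless
$\operatorname{diam}E\le16\cdot2^{-i}$, and then $|E|\le17$. For $\vartheta\in E$,
in the coordinates $s=2^{-i}y_1$ and $\tau=y_2-\vartheta y_1$, it reads
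\[
 \omega(\vartheta+2^{-i}\tau/s)\,\zeta(s)\prod_{\vartheta'\in E}
 \chi\big((\tau+2^i(\vartheta-\vartheta')s)/2\big).
\]
These functions form a bounded set in $C_c^\infty(\R^2)$. The $L^1$-norm of the
inverse Fourier transform is invariant under linear changes of coordinates. So each
term contributes $O(1)$ to \eqref{eq:cost}.

Let $i(\vartheta)$ be the first index with $\vartheta\in\Lambda_i$. If $|E|\ge2$,
take $\vartheta\in E$ with maximal $i(\vartheta)$. Then
$E\subseteq\Lambda_{i(\vartheta)}$, so $2^{-i(\vartheta)}\le16\cdot2^{-i}$ and
$i(\vartheta)\le i\le i(\vartheta)+4$. Each $\vartheta$ therefore accounts for a
bounded number of nonzero terms with $|E|\ge2$, and there are $O(N)$ of them in all.

In the terms with $E=\{\vartheta\}$ we replace $\omega(\vartheta+2^{-i}\tau/s)$ by
$\omega(\vartheta)$, at the summable cost $O(2^{-i})$. Their sum over
$i(\vartheta)\le i\le L$ then becomes
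\[
 \omega(\vartheta)\big(\chi(2^{-L}y_1)-\chi(2^{1-i(\vartheta)}y_1)\big)\chi(\tau/2),
\]
which contributes $O(1)$. This proves \eqref{eq:cost}.

Since $\mu_0=\sum_i4^i\Phi(2^i\,\cdot)$, we get $\|\mu_1\|_{L^1}\lesssim L$. By
dominated convergence, $\int a(4^L2^{-i}\xi)\Phi(\xi)\dee\xi\to1$ as $L\to\infty$,
uniformly in $i\le L$. For large $L$ it follows that
\begin{equation}\label{eq:signal}
 \Big|\int a(4^L\xi)\mu_1(\xi)\dee\xi\Big|\ge L/2-CN .
\end{equation}

\emph{Step 3: compact support.} Near any point, $\hat\mu_1$ involves a bounded
number of terms and of nonconstant factors. Its derivatives up to order four are
thus bounded, and its support has area $O(4^L)$. Hence
$|\mu_1(\xi)|\lesssim4^L\jb\xi^{-4}$, and the restriction $\mu_2$ of $\mu_1$ to
$B_{4^L}$ satisfies $\|\mu_1-\mu_2\|_{L^1}\lesssim4^{-L}$.

Let $A_j$ be the uniform probability measure on the segment
$\{\xi\perp w_j:|\xi|\le16^L\}$. The integrals of $\mu_1$ over the lines
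perpendicular to $w_j$ vanish. Translating $A_j$ along its own line by at most $4^L$
changes it by at most $4^{-L}$ in total variation. Estimating line by line gives
\[
 \|\mu_2*A_j\|_{L^1}\le\|\mu_1-\mu_2\|_{L^1}+4^{-L}\|\mu_2\|_{L^1}\lesssim L4^{-L}.
\]
Put $\mu=\mu_2*(\delta_0-A_1)*\dots*(\delta_0-A_N)$, where $\delta_0$ is the Dirac
measure. Expanding this product shows that
$\|\mu-\mu_1\|_{L^1}\lesssim2^NL4^{-L}=o(1)$. Moreover, $\mu$ is supported in
$B_{32^L}$ and annihilates all ridge functions with the directions $w_j$. Since
$4^L32^L\le\Omega$, \eqref{eq:signal} yields
\[
 L/2-CN-o(1)\le\Big|\int(a-g)(4^L\xi)\mu(\xi)\dee\xi\Big|\le C'\eps L,
\]
where $C$ and $C'$ depend only on $a$. For $\eps\le1/(4C')$ we get $N\gtrsim L$.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Let $Y$ be a spherical harmonic of positive degree. As $r\to\infty$, the integrals
\[
 \int_\Sph Y(w)\tanh(rw\cdot v)\dee w\quad(Y\text{ odd}),\qquad
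 \int_\Sph Y(w)\log\jb{rw\cdot v}\dee w\quad(Y\text{ even})
\]
converge, uniformly in $v\in\Sph$, to the integrals of $Y$ against
$\operatorname{sgn}(w\cdot v)$ and $\log|w\cdot v|$. These limits are nonzero
multiples of $Y(v)$ \cite[Chapter II, \S4 and Chapter III, \S3]{Ste}. Spherical
harmonics span a dense subspace of $C(\Sph)$. Hence $a$ is a uniform limit on $\R^d$
of finite sums of such integrals, a constant, and a function $b\in C_c^\infty$. In
case (1) no even $Y$ is needed. In the representation \eqref{eq:radon} of $b$, each
$u_w$ has bounded variation and depends continuously on $w$ in the uniform norm.
Using a partition of unity on $\Sph$, we see that it suffices to approximate
\[
 G(\xi)=\int_\Sph Z(w)u(w\cdot\xi)\dee w
\]
with continuous $Z$ in two situations: either $u$ is continuous and of bounded
variation on $\R$, or $u=\log\jb\cdot$ and $\int_\Sph Z\dee w=0$.

Let $w_1,\dots,w_N$ be independent and uniform on $\Sph$. Half-spaces form a
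Vapnik--Chervonenkis class. So the empirical averages of their indicator functions,
with or without the factor $Z$, have expected uniform error $O(N^{-1/2})$
\cite[Sections 2.6 and 2.14]{vdV}. Integrating over the position of the half-space,
we get the following with probability at least $1/2$. For $Z'\in\{1,Z\}$, all
$v\in\Sph$, and all continuous $h$ on $[-1,1]$,
\begin{equation}\label{eq:VC}
 \Big|\frac1N\sum_iZ'(w_i)h(w_i\cdot v)-\int_\Sph Z'(w)h(w\cdot v)\dee w\Big|
 \lesssim\frac{\sup|h|+\operatorname{Var}h}{\sqrt N},
\end{equation}
where $\operatorname{Var}$ is the total variation. This settles the first situation
on all of $\R^d$ and proves (1).

In the second situation, let $\bar Z=N^{-1}\sum_iZ(w_i)=O(N^{-1/2})$ and
\[
 g(\xi)=\frac1N\sum_i(Z(w_i)-\bar Z)\log\jb{w_i\cdot\xi}.
\]
Fix $\xi=rv\in B_\Omega$ with $v\in\Sph$. The weights of both $G$ and $g$ have mean
zero, so we may replace $\log\jb{r\tau}$ by $-V(\tau)$, where
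\[
 0\le V(\tau):=\log\jb r-\log\jb{r\tau}\le\min\{\log\jb\Omega,\log(1/|\tau|)\}
 \quad\text{for }|\tau|\le1.
\]
The determinant of $d$ independent uniform unit vectors has modulus at most $s$ with
probability $O(s)$. For large $N$ we can thus arrange, in addition to \eqref{eq:VC},
that any $d$ of the $w_i$ have a determinant of modulus at least $N^{-d-1}$. Then,
for every $v$, at most $d-1$ indices satisfy $|w_i\cdot v|\le N^{-d-2}$. Put
$K=(d+2)\log N$ and apply \eqref{eq:VC} to $\min\{V,K\}$, whose variation is at most
$2K$. We obtain
\[
 |G(\xi)-g(\xi)|\lesssim\frac K{\sqrt N}
 +\int_\Sph\Big(\log\frac1{|w\cdot v|}-K\Big)_+\dee w+\frac{\log\jb\Omega}N .
\]
The first two terms tend to zero as $N\to\infty$, independently of $\xi$ and
$\Omega$. Hence $N\lesssim\log\Omega$ suffices.
\end{proof}

\section{\Frechet{}-Approximation with Two Hidden Layers}\label{sec:two}

A $\sigma$-network with two hidden layers is a function
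$\sum_ic_i\sigma(\ell_i(z))$, where the $\ell_i$ are real affine combinations of a
common list of neurons $\sigma(v_j\cdot z+\tau_j)$.

\begin{theorem}[Approximation with Two Hidden Layers]\label{thm:two}
Let $\Dom$ be bounded, $a\in\Sym^m_{1,0}(\R^d\times\R^d)$, $\sigma$ admissible, and
$\eps>0$. For every $\Omega\ge2$ there is a $\sigma$-network $g$ with $6d$ neurons
in the first hidden layer and $O(\log\Omega)$ neurons in the second such that
$d_\Omega(a-g)\le\eps$.
\end{theorem}

In view of Corollary~\ref{cor:frechet}, every such symbol that is not a polynomial
in $\xi$ over $\Dom$ separates one hidden layer from two. As in \cite{CLM}, the
second layer serves to localize. Here it forms a bounded number of bumps for each
dyadic shell.

\begin{proof}
Fix an integer $k>|m|$ with $2^{-k}\le\eps/2$. By \eqref{eq:compare}, it suffices to
achieve $p_{k,\Omega}(a-g)\le\eps/4$. Multiply $a$ by a smooth cutoff in $x$ that
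equals $1$ on $\Dom$, and decompose it in $\xi$ as in \eqref{eq:dyadic}. For $j\ge1$
the piece $a_j$ vanishes where $|\xi|\le1/2$. We can thus write $a_j=P_jb_j$ with
$P_0=1$ and $P_j=|\xi|^{2k}$ for $j\ge1$, where the $b_j$ form a bounded, hence
relatively compact, subset of the Schwartz space on $\R^{2d}$.

Let $n=q+2k$ and $\psi(z)=\sigma^{(n)}(|z|^2+\tau_0)$ for $z\in\R^{2d}$. This is a
Schwartz function, and its integral is a positive multiple of
$\int_0^\infty\sigma^{(n)}(\tau+\tau_0)\tau^{d-1}\dee\tau$. The $d$-th derivative of
this expression in $\tau_0$ is a nonzero multiple of $\sigma^{(n)}(\tau_0)$. So we
can fix $\tau_0$ with $\int\psi\ne0$. Suitably normalized dilates of $\psi$ then
form an approximate identity. By the Hahn--Banach theorem, their translates span a
dense subspace of the Schwartz space.

Given $\eta>0$, compactness provides linear combinations $\tilde b_j$ of these
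functions, with a number of terms bounded independently of $j$, such that all
derivatives of $b_j-\tilde b_j$ up to order $k$ are at most $\eta\jb z^{-4k-1}$. For
$e_j=P_j(b_j-\tilde b_j)$ and $|\alpha|+|\beta|\le k$, this gives
\[
 |\partial_x^\beta\partial_\xi^\alpha e_j|\le C\eta\jb\xi^{-2k-1}\quad(j\ge0),\qquad
 |\partial_x^\beta\partial_\xi^\alpha e_j|\le C\eta|\xi|^{2k-|\alpha|}\quad(j\ge1).
\]
Put $G(x,\xi)=\sum_{j\le J}2^{jm}(P_j\tilde b_j)(x,2^{-j}\xi)$. On
$\Dom\times B_\Omega$, the derivative $|\partial_x^\beta\partial_\xi^\alpha(a-G)|$
is at most
\[
 C\eta\sum_{2^j\le\jb\xi}2^{j(m-|\alpha|)}\Big(\frac{2^j}{\jb\xi}\Big)^{2k+1}
 +C\eta\sum_{2^j>\jb\xi}2^{j(m-|\alpha|)}\Big(\frac{\jb\xi}{2^j}\Big)^{2k-|\alpha|}.
\]
Both sums are geometric, with $m-|\alpha|+2k+1>0$ and $m-2k<0$, and both are
$O(\jb\xi^{m-|\alpha|})$. So $p_{k,\Omega}(a-G)\le\eps/8$ for some $\eta$
independent of $\Omega$.

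The function $G$ is a linear combination of $O(\log\Omega)$ terms
$\xi^\alpha\sigma^{(n)}(Q(x,\xi))$ with $|\alpha|\le2k$, where $Q$ is an affine
combination of the $2d$ coordinates and their squares. By \eqref{eq:diffq}, each
term is a limit of combinations of a bounded number of functions $\sigma(Q')$, with
$Q'$ of the same form. Finally, choose $\tau_1$ with
$\sigma'(\tau_1)\sigma''(\tau_1)\ne0$. As $h\to0$,
\[
 \frac{\sigma(\tau_1+h\tau)-\sigma(\tau_1)}{h\sigma'(\tau_1)}\to\tau,\qquad
 \frac{\sigma(\tau_1+h\tau)-2\sigma(\tau_1)+\sigma(\tau_1-h\tau)}{h^2\sigma''(\tau_1)}\to\tau^2,
\]
with all derivatives and uniformly on compact sets. At most three neurons per
coordinate thus supply all $Q'$ to any accuracy. Taking the two limits in turn gives
a network with $p_{k,\Omega}(G-g)\le\eps/8$.
\end{proof}

\appendix
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\section{Observations on Admissible Activation Functions}

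The following quasi-interpolation argument is standard. We include it in the form
used in Theorems~\ref{thm:main} and~\ref{thm:Lp}.

\begin{lemma}[Approximation of Tame Profiles]\label{lem:act}
Let $\sigma$ be admissible, $k\in\mathbb Z_+$, and $A,\theta>0$. For every $u$ in a
family that satisfies \eqref{eq:tame} there is a univariate $\sigma$-network
$\tilde u$ with $O(\Omega^\theta)$ neurons and
$\|u-\tilde u\|_{C^k([-\Omega,\Omega])}\lesssim\Omega^{-A}$. The constants are
uniform over the family.
\end{lemma}
\begin{proof}
The $q$-th forward difference $\psi_0$ of $\sigma$ is the convolution of
$\sigma^{(q)}$ with a compactly supported probability measure. It is thus a Schwartz
function with nonzero integral. Fix $M\ge2$. Solving a Vandermonde system gives a
combination $\psi=\sum_{l<M}c_l\psi_0(\cdot-l)$ with $\hat\psi(r)=1+O(r^M)$ near
$0$. Put $\psi_h=h^{-1}\psi(\cdot/h)$ for $0<h\le1$.

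Let $f$ range over a bounded set of smooth functions supported in $[-2,2]$. Taylor's
formula gives $\|f-f*\psi_h\|_{C^k(\R)}\lesssim h^M$. The function
\[
 f_h(\tau)=h^2\sum_{i\in\mathbb Z}f(ih^2)\,\psi_h(\tau-ih^2)
\]
is a $\sigma$-network with $O(h^{-2})$ neurons. For $l\le k$, the derivative of
order $M+k$ of $s\mapsto f(s)\psi_h^{(l)}(\tau-s)$ has $L^1$-norm $O(h^{-M-2k})$.
Poisson summation therefore gives
\[
 \|f_h-f*\psi_h\|_{C^k(\R)}\lesssim h^{2(M+k)}h^{-M-2k}=h^M .
\]

On $[-\Omega,\Omega]$ we have $u=\Omega^{A_0}\sum_{j\le J}f_j(2^{-j}\cdot)$ with
$f_j=\Omega^{-A_0}(\chi_ju)(2^j\,\cdot)$. By \eqref{eq:tame}, the $f_j$ form a
bounded set of the kind just considered. Approximate each of them with
$h=\Omega^{-\theta/3}$. The total width is $O(\Omega^{2\theta/3}\log\Omega)$ and the
error is $O(\Omega^{A_0-M\theta/3}\log\Omega)$. It remains to choose $M$ large.
\end{proof}

\end{document}
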